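\documentclass[letterpaper,10pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Sf}{\mathcal{S}_f}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Error Bound for Tensor Recovery from Quantized Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A low-rank tensor can be estimated from noisy and quantized copies of its entries by rank-constrained maximum likelihood. Wang, Wang, and Xiong stated an explicit bound on the error of this estimator. This paper gives a short and self-contained proof of their bound, with its exact constants and for tensors of every order. The main step is one application of the Cauchy--Schwarz inequality followed by a count of monomials. The proof uses no covering numbers, chaining, tensor spectral norm, or tensor nuclear norm, and the only concentration result it quotes is Hoeffding's inequality for a scalar sum. The same argument improves the bound by the square root of the rank.
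\end{abstract}

\section{Introduction}
Ratings, images, and sensor readings are often recorded with only a few bits per entry. If the underlying array has low rank, its entries can nevertheless be estimated accurately on average. This was shown for matrices in \cite{DPBW14,Bhaskar16,GWWC18} and for tensors with one-bit measurements in \cite{GPY19,WL20}. For multi-level measurements of a $K$-dimensional tensor with rank $r$ and side length $n$, the main theorem of Wang, Wang, and Xiong \cite[Theorem 1]{WWX19} bounds the root-mean-square error of the maximum likelihood estimator by an explicit quantity of order $r\sqrt{K\log(K)/n^{K-1}}$.

The difficulty in such a result is to control the correlation of a random tensor with all feasible error directions at once. One known approach is the duality between the tensor spectral and nuclear norms, which requires a separate theorem about each norm. \cite{WWX19} combines the covering argument of \cite{TS14} with a nuclear norm inequality attributed to \cite{FL18}. The analysis in \cite{WL20} leads to a factor $r^{(K-1)/2}$. \cite{LPLLD25} reports an improved nuclear norm bound, which gives a factor $r$ for Poisson data. \cite{DM26} bounds the spectral norm by moments instead of a covering.

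Another approach views low-rank tensors as the image of a polynomial map. \cite{ZK23} bounds the covering numbers of such images with real algebraic geometry. \cite{ZK25} discretizes them by norming sets, using the Hilbert function estimates of \cite{AP21}. The closest result to what is needed here is \cite[Lemma A.1]{Zheng26}, which bounds the covering numbers of a normalized polynomial image and then obtains its Gaussian width by chaining.

This paper keeps the polynomial viewpoint and removes the discretization. The $m$-th powers of the correlations are random variables that span a space of small dimension, and this dimension plays the part that the number of events plays in a union bound. The resulting proof gives \cite[Theorem 1]{WWX19} in full, with $r$ improved to $\sqrt{r}$. Its ingredients have precedents. The maximal inequality we use is the standard Cauchy--Schwarz estimate for a finite-dimensional reproducing kernel. The idea of bounding a maximum through high powers, at the cost of the dimension of their span, appears in Barvinok's work on group orbits \cite{Barvinok02} and, for rank-one tensors, in \cite{DM26}. The Taylor expansion of the likelihood is the one used in \cite{Bhaskar16,WWX19}.

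Section \ref{sec:model} describes the measurements. Section \ref{sec:result} states the theorem and compares its proof with the earlier ones, and Section \ref{sec:conclusion} contains closing remarks. The complete proof is in the Appendix.

\subsection{Notation and preliminaries}
We follow the notation of \cite{WWX19}. Calligraphic letters such as $\X$ denote tensors in $\mathbb{R}^{n_1\times\dots\times n_K}$, and $[K]=\{1,\dots,K\}$. A single letter $i$ stands for an index $(i_1,\dots,i_K)$. We write $\langle\X,\Z\rangle=\sum_i\X_i\Z_i$, $\|\X\|_F^2=\langle\X,\X\rangle$, and $\|\X\|_\infty=\max_i|\X_i|$. Logarithms are natural.

Rank means CANDECOMP/PARAFAC rank. Thus $\mathrm{rank}(\X)\le r$ if there are factors $\mathbf{A}_k\in\mathbb{R}^{n_k\times r}$, $k\in[K]$, such that
\begin{equation}\label{eq:cp}
\X_{i_1,\dots,i_K}=\sum_{j=1}^{r}\prod_{k=1}^{K}(\mathbf{A}_k)_{i_k,j}.
\end{equation}
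The total number of entries in the factors is denoted by
\begin{equation}\label{eq:d}
d=r\sum_{k=1}^K n_k .
\end{equation}

We use Hoeffding's inequality \cite{Hoeffding63} in the following form. If $z_i$ are independent with $\E z_i=0$ and $|z_i|\le1$, and $v_i$ are constants with $\sum_i v_i^2=1$, then
\begin{equation}\label{eq:hoeffding}
P\Big(\Big|\sum_i v_iz_i\Big|\ge t\Big)\le 2e^{-t^2/2},\qquad t\ge0 .
\end{equation}

\section{Problem formulation}\label{sec:model}
Fix $\alpha>0$ and an integer $r\ge1$. The unknown tensor $\X^*$ belongs to
\begin{equation}
\Sf=\{\X:\ \|\X\|_\infty\le\alpha,\ \mathrm{rank}(\X)\le r\}.
\end{equation}
The noise $\mathcal{N}$ has i.i.d.\ entries with a known distribution function $\Phi$, and the quantizer has known boundaries $-\infty=\omega_0^*<\omega_1^*<\dots<\omega_W^*=\infty$. For every index $i$ one observes the label $\Y_i\in[W]$, which equals $l$ when $\omega_{l-1}^*<\X_i^*+\mathcal{N}_i\le\omega_l^*$. The labels are therefore independent, and $P(\Y_i=l)=f_l(\X_i^*)$, where
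\begin{equation}
f_l(x)=\Phi(\omega_l^*-x)-\Phi(\omega_{l-1}^*-x).
\end{equation}
Note that $\sum_{l=1}^W f_l(x)=1$ for all $x$. The task is to estimate $\X^*$ from $\Y$.

\section{Tensor recovery and its error bound}\label{sec:result}
The estimator of \cite{WWX19} solves
\begin{equation}\label{eq:mle}
\min_{\X\in\Sf}F(\X),\qquad F(\X)=-\sum_i\log f_{\Y_i}(\X_i).
\end{equation}
Its accuracy is expressed through the curvature and the slope of the log-likelihood,
\begin{equation}\label{eq:constants}
\begin{aligned}
\gamma_\alpha&=\min_{l\in[W]}\inf_{|x|\le2\alpha}\Big\{\frac{\dot f_l^2(x)}{f_l^2(x)}-\frac{\ddot f_l(x)}{f_l(x)}\Big\},\\
L_\alpha&=\max_{l\in[W]}\sup_{|x|\le2\alpha}\frac{|\dot f_l(x)|}{f_l(x)},
\end{aligned}
\end{equation}
where dots denote derivatives. As in \cite{WWX19}, these definitions presuppose that each $f_l$ is positive and twice differentiable on $[-2\alpha,2\alpha]$. The expression in braces is the second derivative of $-\log f_l$, so log-concavity gives $\gamma_\alpha\ge0$.

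\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, let every $f_l$ be strictly log-concave, and let $\delta\in[0,1]$. With probability at least $1-\delta$, every $\hat\X\in\Sf$ with $F(\hat\X)\le F(\X^*)$, and in particular every global minimizer of \eqref{eq:mle}, satisfies
\begin{equation}\label{eq:main}
\frac{\|\hat\X-\X^*\|_F}{\sqrt{n_1n_2\cdots n_K}}\le\min\Big(2\alpha,\frac{U_\alpha}{\sqrt r}\Big),
\end{equation}
where
\begin{equation}\label{eq:U}
U_\alpha=\frac{4r}{\gamma_\alpha}\sqrt{\frac{8L_\alpha^2\big((\sum_{k}n_k)\log(4K/3)+\log(2/\delta)\big)}{n_1n_2\cdots n_K}},
\end{equation}
and $U_\alpha$ is read as $\infty$ if $\delta=0$ or $\gamma_\alpha=0$.
\end{theorem}

Theorem 1 of \cite{WWX19} asserts the bound $\min(2\alpha,U_\alpha)$ for global minimizers, under the same hypotheses and with the same $U_\alpha$. Since $r\ge1$, it is contained in Theorem \ref{thm:main}. When $K\ge2$, all $n_k$ equal $n$, and $L_\alpha,\gamma_\alpha,\delta$ are fixed and positive, the bound \eqref{eq:main} is
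\begin{equation}\label{eq:order}
O\Big(\sqrt{\frac{rK\log(K)}{n^{K-1}}}\Big).
\end{equation}

\paragraph{Simplification over the proof by tensor norms}
The two external tensor theorems on which \cite{WWX19} relies are both replaced by Lemma \ref{lem:dim}. This also closes two gaps in the argument of that preprint. First, its Lemma 2 uses the inequality
\[
\|\X\|_*\le\sqrt{\min(r_2,\dots,r_K)}\,\|\mathbf{X}_{(1)}\|_*,
\]
where $\|\cdot\|_*$ is the nuclear norm and $r_k$ is the rank of the mode-$k$ unfolding $\mathbf{X}_{(k)}$. This inequality fails for $K=4$. Take $\X=\sum_{j=1}^s e_1\circ e_1\circ e_j\circ e_j$, a sum of outer products of standard basis vectors, with $s\ge2$. Then $r_1=r_2=1$, so the right side is $\sqrt s$. But $\X$ has spectral norm one, so $\|\X\|_*\ge\langle\X,\X\rangle=s$. Second, its Lemma 1 is quoted from \cite[Theorem 1]{TS14}, where the larger quantity $\log(2K/\log(3/2))$ stands in place of $\log(4K/3)$. Theorem \ref{thm:main} shows that the bound announced in \cite{WWX19} is nevertheless correct as stated.

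\paragraph{Simplification over a proof by covering numbers}
The entropy bound of \cite[Lemma A.1]{Zheng26}, combined with a chaining tail bound for sub-Gaussian processes, would give our Lemma \ref{lem:score} up to an absolute constant. We therefore do not claim the order of that lemma as new. That route bounds the size of separated sets, builds nets at all scales, and sums the increments between them, and its constants would still have to be compared with \eqref{eq:U}. The proof here never compares two error directions with each other. It needs only the moments of the correlation with one fixed direction, and it yields the required constants directly.

\paragraph{Dependence on the rank}
For $K=2$, \eqref{eq:order} is $O(\sqrt{r/n})$. This removes the factor $\sqrt r$ that \cite{WWX19} noted between its result and the matrix bound of \cite{GWWC18}. For any fixed $K$, the bound on $\|\hat\X-\X^*\|_F^2$ is of the order of $d$, the number of parameters in \eqref{eq:cp}.

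\section{Conclusion and discussion}\label{sec:conclusion}
The recovery bound of \cite{WWX19} follows from Taylor's theorem, Hoeffding's inequality, and a count of monomials. Low rank enters only through the fact that the entries in \eqref{eq:cp} are polynomials of degree $K$ in $d$ variables. In particular, the factors may be arbitrarily large and their contributions may nearly cancel. Like the theorem it reproves, our result concerns full observations and known boundaries. The convergence of the algorithm in \cite{WWX19} is a separate question and is not treated here.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Supporting lemmas}
Lemma \ref{lem:dim} bounds the supremum of a possibly infinite family of random variables in terms of its linear dimension.

\begin{lemma}\label{lem:dim}
Consider a finite probability space in which every outcome has positive probability. If a nonempty family $\{g_t\}$ of real random variables on it spans a linear space of dimension $h$, then
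\begin{equation}
\E\sup_t g_t^2\le h\,\sup_t\E g_t^2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\varphi_1,\dots,\varphi_h$ be an orthonormal basis of the span for the inner product $\E[gg']$. Write $g_t=\sum_j b_{tj}\varphi_j$, so that $\sum_j b_{tj}^2=\E g_t^2$. By the Cauchy--Schwarz inequality,
\[
g_t^2\le(\E g_t^2)\sum_{j=1}^h\varphi_j^2
\]
at every outcome. Take the supremum over $t$ and then the expectation, using $\E\sum_j\varphi_j^2=h$.
\end{IEEEproof}

Lemma \ref{lem:score} applies this to powers of the correlations. It will control the first-order term in the expansion of $F$.

\begin{lemma}\label{lem:score}
Let $\Z$ be a random tensor with finitely many possible values, whose entries are independent with $\E\Z_i=0$ and $|\Z_i|\le1$. For $\X\in\Sf\setminus\{\X^*\}$ put
\[
\xi_\X=\frac{\langle\Z,\X-\X^*\rangle}{\|\X-\X^*\|_F},
\]
and let $\Xi=\sup_\X|\xi_\X|$. For $\delta\in(0,1]$, with probability at least $1-\delta$,
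\begin{equation}\label{eq:score}
\Xi^2\le 8\big(d\log(2K)+\log(4/\delta)\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take as outcomes the values of $\Z$ that have positive probability, and fix an integer $m\ge1$. For each fixed $\X$, \eqref{eq:hoeffding} gives $P(\xi_\X^2\ge u)\le2e^{-u/2}$, and hence
\begin{equation}\label{eq:single}
\E\xi_\X^{2m}\le\int_0^\infty mu^{m-1}\,2e^{-u/2}\,\mathrm{d}u=2^{m+1}m!.
\end{equation}

Let $a\in\mathbb{R}^d$ list the entries of the factors of $\X$. By \eqref{eq:cp}, $\langle\Z,\X-\X^*\rangle$ is a polynomial in $a$ of degree at most $K$. Expanding its $m$-th power in monomials gives
\[
\langle\Z,\X-\X^*\rangle^m=\sum_{|\beta|\le Km}a^\beta c_\beta(\Z),
\]
where the $\binom{d+Km}{d}$ random variables $c_\beta(\Z)$ do not depend on $a$. The numbers $a^\beta$ and $\|\X-\X^*\|_F$ are not random, so every $\xi_\X^m$ lies in the span of the $c_\beta(\Z)$. Lemma \ref{lem:dim}, applied to the family $\{\xi_\X^m\}$, and \eqref{eq:single} yield
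\begin{equation}\label{eq:moment}
\E\,\Xi^{2m}\le\binom{d+Km}{d}2^{m+1}m!.
\end{equation}
This also holds trivially for $m=0$.

Let $p=1/(2K)$. The binomial probability $\binom{d+Km}{d}p^d(1-p)^{Km}$ is at most one, and $(1-p)^K\ge1-Kp=1/2$. Thus $\binom{d+Km}{d}\le(2K)^d2^m$, and
\[
\E e^{\Xi^2/8}=\sum_{m\ge0}\frac{\E\,\Xi^{2m}}{8^m m!}\le2(2K)^d\sum_{m\ge0}2^{-m}=4(2K)^d .
\]
Markov's inequality now gives \eqref{eq:score}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{IEEEproof}
The bound $2\alpha$ holds because $\|\hat\X-\X^*\|_\infty\le2\alpha$. For the other bound we may assume $\delta>0$ and $\gamma_\alpha>0$. Then $f_l$ is not constant on $[-2\alpha,2\alpha]$, so $L_\alpha>0$. Define
\[
\Z_i=\frac{\dot f_{\Y_i}(\X_i^*)}{L_\alpha f_{\Y_i}(\X_i^*)} .
\]
These variables are independent, take finitely many values, and satisfy $|\Z_i|\le1$. Moreover $L_\alpha\E\Z_i=\sum_l\dot f_l(\X_i^*)=0$, since $\sum_l f_l=1$. So Lemma \ref{lem:score} applies to $\Z$.

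Let $\hat\X\in\Sf$ satisfy $F(\hat\X)\le F(\X^*)$. Each $-\log f_l$ has second derivative at least $\gamma_\alpha$ on $[-\alpha,\alpha]$. Taylor's theorem, applied entry by entry, gives
\[
\begin{aligned}
0&\ge F(\hat\X)-F(\X^*)\\
&\ge-L_\alpha\langle\Z,\hat\X-\X^*\rangle+\frac{\gamma_\alpha}{2}\|\hat\X-\X^*\|_F^2 .
\end{aligned}
\]
The inner product is at most $\Xi\,\|\hat\X-\X^*\|_F$, so $\|\hat\X-\X^*\|_F\le2L_\alpha\Xi/\gamma_\alpha$. By Lemma \ref{lem:score}, with probability at least $1-\delta$ all such $\hat\X$ satisfy
\begin{equation}\label{eq:final}
\|\hat\X-\X^*\|_F\le\frac{2}{\gamma_\alpha}\sqrt{8L_\alpha^2\big(d\log(2K)+\log(4/\delta)\big)} .
\end{equation}
Finally, $2K\le(4K/3)^4$ and $4/\delta\le(2/\delta)^4$. With \eqref{eq:d} and $r\ge1$, these give
\[
d\log(2K)+\log\frac4\delta\le4r\Big(\Big(\sum_kn_k\Big)\log\frac{4K}{3}+\log\frac2\delta\Big).
\]
Hence the right side of \eqref{eq:final} is at most $\sqrt{n_1\cdots n_K}\,U_\alpha/\sqrt r$, which proves \eqref{eq:main}.
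\end{IEEEproof}

\end{document}
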